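# Uniformly Small Bellman Error in Fully Actuated Reach-Avoid Control: An Exponential Separation Between $n$ and $n+1$ Critics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how well the minimum of a fixed number of smooth critics can represent the value function of a reach-avoid problem, such as those that make up a co-safe temporal logic task. We consider smooth, fully actuated systems of dimension $n\ge2$. The value error and the absolute Bellman error must be at most $\epsilon$ on a compact part of the free space that excludes the goal point. We show that $n+1$ critics achieve this with Hessians and an inverse switching hysteresis that are polynomial in $1/\epsilon$. With $m$ critics, $2\le m\le n$, both quantities are $\exp(\Theta(\epsilon^{-1/2}))$ in the worst case. The upper bound holds for every problem in the class. The lower bound holds when the reachable gradients of the value function at some interior state have Carathéodory number greater than $m$. Finally, we verify this condition for an example in every dimension and for a planar example with two circular obstacles.

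## I. Introduction

A syntactically co-safe linear temporal logic (scLTL) formula can be translated into a finite automaton, which makes it possible to synthesize controllers by dynamic programming [1], [2]. Cohen and Belta [2] attach to each step of an accepting run a reach-avoid problem whose cost contains a barrier around the forbidden regions. They combine the resulting value functions into a hybrid barrier certificate [3]. Each value function is approximated by a smooth critic, which is trained to make the Bellman error vanish [4]. Their analysis assumes that the value function is continuously differentiable. However, differentiability fails wherever two routes around an obstacle are both optimal, and the topological reasons to expect such states are classical [5].

One remedy is to switch among several smooth functions. Synergistic Lyapunov functions [6] do so with a hysteresis gap, which protects the switching decision against noise. Hybrid and patchy feedbacks can also be made nearly optimal [7], [8]. These works control stability or cost, but they do not quantify what is lost when the number of functions is fixed and the Bellman error must be small.

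Minima of smooth functions are also the basis of max-plus methods [9]. With quadratics that share a fixed Hessian, the number of terms typically grows like $\epsilon^{-n/2}$ [10]. More recently, Kunisch and Vásquez-Varas [11] have studied smoothed minima of parametrized functions. They prove convergence as the number of functions tends to infinity, with uniform convergence of the gradients on certain subsets. Jimenez et al. [12] train a minimum over $2^n$ charts for a game on the $n$-torus, and find numerically that it usually recovers the correct solution. To our knowledge, neither line of work determines how many critics are needed for a uniformly small Bellman error, or how ill-conditioned they must be.

In this paper, we answer both questions for smooth, fully actuated systems with $n\ge2$, on compact sets that exclude the goal point. Let $M$ be the largest Hessian norm of the critics and $\gamma$ the hysteresis gap. When the value error and the absolute Bellman error are at most $\epsilon$, the worst-case behavior as $\epsilon\to0$ is as follows.

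| Number of critics | Best achievable $M$ and $1/\gamma$ |
|---|---|
| $m=1$ | no such critic exists |
| $2\le m\le n$ | $\exp(\Theta(\epsilon^{-1/2}))$ |
| $m\ge n+1$ | at most polynomial in $1/\epsilon$ |

The first row is the familiar obstruction, and the other two are our contribution. The second row has a geometric explanation. A Bellman error of size $\epsilon$ lets the gradient of a critic turn by an angle of order $\sqrt\epsilon$, and no more, each time the length scale is halved. Two competing routes can therefore be merged into one, but only over about $\epsilon^{-1/2}$ scales. Logarithmic rotation of this kind is well known for near-isometries [13].

Section II collects facts about semiconcave functions, and Section III states the problem. Section IV proves the lower bound. Sections V and VI give the constructions with $n+1$ critics and with fewer. Section VII contains the examples, and Section VIII discusses what remains open.

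## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\mathcal B_r$ is the closed ball of radius $r$ about the origin. Smooth means $C^\infty$. The set of convex combinations of at most $m$ points of $D$ is $\operatorname{conv}_mD$. We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$.

If $w\ge0$ and $\|\nabla^2w\|\le L$ on the ball of radius $t$ about $x$, Taylor's formula gives the Glaeser-type inequality [14]
$$|\nabla w(x)|\le w(x)/t+Lt/2.\tag{1}$$

### B. Semiconcave Functions

A function $W$ is *locally semiconcave* if, near every point, $W-C|\cdot|^2$ is concave for some $C$. Its *reachable gradients* at $x$ are the limits of $\nabla W(x_k)$ along points of differentiability $x_k\to x$. They form a nonempty compact set $D^*W(x)$, which is a singleton exactly when $W$ is differentiable at $x$.

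We use the following facts from [15, Ch. 3]. The superdifferential of $W$ at $x$ is $\operatorname{conv}D^*W(x)$. For small $h$, with $C$ locally uniform,
$$W(x+h)\le W(x)+p\cdot h+C|h|^2\qquad\text{for all }p\in\operatorname{conv}D^*W(x).\tag{2}$$
For fixed $x$,
$$W(x+h)=W(x)+\min_{p\in D^*W(x)}p\cdot h+o(|h|).\tag{3}$$

## III. Problem Formulation

We consider one reach-avoid problem from the sequence in [2]. Each observation $o$ labels a region $\mathcal R_o=\{h_o\ge0\}$. The state must be steered toward a point $x_d$ inside the next region while avoiding the regions with labels in a set $\bar O$. Let $\Omega$ be the component of $\{h_o<0\text{ for all }o\in\bar O\}$ that contains $x_d$. After the feedforward term of [2] is applied, the dynamics are
$$\dot x=F(x)+G(x)\mu,\qquad F(x_d)=0.$$
For a positive definite matrix $R$, the value function is
$$V^*(x)=\inf\int_0^\infty\big(q(x(t))+\mu(t)^TR\mu(t)\big)\,dt,$$
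where the infimum is over trajectories that start at $x$ and stay in $\Omega$. The state cost is $q=Q+B$, where $B$ is the recentered barrier
$$B(x)=\sum_{o\in\bar O}\big(b_o(x)-b_o(x_d)-\nabla b_o(x_d)\cdot(x-x_d)\big)^2,\qquad b_o=-1/h_o.\tag{4}$$

**Assumption 1.** We have $n\ge2$, and $F,G,q$ are smooth on $\Omega$. The matrix $G(x)$ is $n\times n$ and invertible. The function $q$ vanishes at $x_d$ and is positive elsewhere.

The numerical example of [2] satisfies this assumption. Put $G_R=GR^{-1}G^T$. A critic with gradient $p$ at $x$ prescribes the input $-\frac12R^{-1}G^Tp$ and has *Bellman error*
$$\delta(x,p)=q+p\cdot F-\tfrac14p^TG_Rp.$$

The following lemma is standard, and we recall its proof in the Appendix.

**Lemma 1.** *Under Assumption 1, $V^*$ is finite and locally semiconcave on $\Omega$, and $\delta(x,p)=0$ for every $p\in D^*V^*(x)$.*

For $x\ne x_d$, completing the square gives
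$$\delta(x,p)=\omega\big(1-|A^{-1}(p-c)|^2\big),\tag{5}$$
where
$$\omega=q+F^TG_R^{-1}F>0,\qquad c=2G_R^{-1}F,\qquad A=2\sqrt\omega\,G_R^{-1/2}.$$
Hence the set $D(x)=A(x)^{-1}\big(D^*V^*(x)-c(x)\big)$ lies on the unit sphere. Throughout, $K$ is a compact subset of $\Omega\setminus\{x_d\}$.

**Definition 1 (Bank of critics).** A *bank* consists of functions $V_1,\dots,V_m$ that are smooth near $K$. Its *envelope* is $V=\min_iV_i$, and its *curvature* is $M=\max_i\max_K\|\nabla^2V_i\|$. Given a *gap* $\gamma\ge0$, critic $i$ is *active* at $x$ if $V_i(x)=V(x)$, and *eligible* at $x$ if $V_i(x)\le V(x)+\gamma$. The bank is *$\epsilon$-accurate on $K$ with gap $\gamma$* if, for all $x\in K$,
$$|V(x)-V^*(x)|\le\epsilon,\qquad |\delta(x,\nabla V_i(x))|\le\epsilon\ \text{ for every }i\text{ eligible at }x.$$

We call $a_i=A^{-1}(\nabla V_i-c)$ the *normalized gradient* of $V_i$. By (5), the Bellman error is $O(\epsilon)$ exactly when $|a_i|^2=1+O(\epsilon)$.

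*Remark 1.* A bank is implemented by the hysteresis rule of [6]. We apply the input of critic $i$ until $V_i=V+\gamma$, and then switch to an active critic. Thus $M$ governs the feedback gains, and $\gamma$ governs the tolerance of the switching rule to noise.

Suppose that $K$ is $\{V^*\le\bar v\}$ with the interior of the target region removed, that $\gamma>0$, and that $\epsilon<q_0=\min_Kq$. The current critic then satisfies $\dot V_i\le-(1-\epsilon/q_0)(q+\mu^TR\mu)$ and drops by $\gamma$ at each switch. These are the decrease conditions needed for the certificate in [2]. From a state with $V^*(x)<\bar v-2\epsilon$ and an active critic, the system reaches the target safely, at a cost of at most $(V^*(x)+2\epsilon)/(1-\epsilon/q_0)$.

**Problem 1.** For fixed $m$, determine whether $\epsilon$-accurate banks of $m$ critics exist as $\epsilon\to0$, how small their curvature can be, and how large their gap can be.

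The answer involves the following measure of how many optimal routes compete at a state.

**Definition 2 (Carathéodory number).** Let
$$d_m(x)=\max_{a\in\operatorname{conv}D(x)}\operatorname{dist}\big(a,\operatorname{conv}_mD(x)\big),$$
and let $\nu(x)$ be the least $m$ with $d_m(x)=0$.

Carathéodory's theorem gives $\nu\le n+1$. We have $\nu(x)=1$ exactly when $V^*$ is differentiable at $x$.

## IV. An Exponential Lower Bound

The following theorem shows that a bank with too few critics has both an exponentially large curvature and an exponentially small gap.

**Theorem 1.** *Let Assumption 1 hold, let $x_0\in\operatorname{Int}K$, and let $m<\nu(x_0)$. If $m=1$, no $\epsilon$-accurate bank of $m$ critics exists on $K$ for small $\epsilon$. If $m\ge2$, every sequence of $\epsilon$-accurate banks of $m$ critics on $K$, with $\epsilon\to0$, satisfies*
$$\liminf\ \sqrt\epsilon\,\log\min\{M,1/\gamma\}\ \ge\ d_m(x_0)\sqrt{\omega(x_0)/2}\ >\ 0.$$

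*Proof.* Write $D=D(x_0)$ and $\omega_0=\omega(x_0)$. Fix $\bar a\in\operatorname{conv}D$ and put $p=c(x_0)+A(x_0)\bar a$. By (2), there is a quadratic $\varphi$ with $\nabla\varphi(x_0)=p$ such that $V^*-\varphi$ has a strict local maximum at $x_0$. Since $V\to V^*$ uniformly, $V-\varphi$ attains its maximum over a fixed small ball at points $x_\epsilon\to x_0$.

If $m=1$, then $\nabla V(x_\epsilon)\to p$, so $|\bar a|=1$. This is false when $\bar a$ is the midpoint of two distinct points of $D$, which proves the first claim.

Now let $m\ge2$ and $\Lambda=\max\{1,\min\{M,1/\gamma\}\}$. Pass to a subsequence along which $\sqrt\epsilon\log\Lambda$ tends to its lower limit $\ell$, which we may assume is finite. We will show that
$$\operatorname{dist}(\bar a,\operatorname{conv}_mD)\le\ell\sqrt{2/\omega_0}.\tag{6}$$
Maximizing over $\bar a$ then proves the theorem.

*Step 1: Normalization.* With $A_\epsilon=A(x_\epsilon)$, define
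$$u_i(y)=V_i(x_\epsilon+A_\epsilon^{-1}y)-V(x_\epsilon)-c(x_\epsilon)\cdot A_\epsilon^{-1}y,\qquad u=\min_iu_i.$$
On a fixed ball, $u$ converges uniformly to a function $u^*$. By (3),
$$u^*(y)=\min_{a\in D}a\cdot y+o(|y|).\tag{7}$$
By (5), every critic that is eligible at $y$ satisfies
$$\big||\nabla u_i(y)|-1\big|\le\eta(|y|),\qquad \eta(s)=\epsilon_1+Cs,\qquad \epsilon_1=(1+o(1))\frac{\epsilon}{2\omega_0}.\tag{8}$$
In particular, $u$ is $(1+\eta(s))$-Lipschitz on $\mathcal B_s$. Below, we absorb terms of size $O(\epsilon^2)$ into $\epsilon_1$.

Put $r=\epsilon^2/\Lambda$ and $\rho=\sqrt\epsilon\,r$. Let $\mathcal I$ be the set of indices $i$ that are active at some point $z_i\in\mathcal B_\rho$. Along a subsequence, $\mathcal I$ is constant. We claim that, for $i\in\mathcal I$,
$$\big||\nabla u_i|-1\big|\le\epsilon_1\quad\text{on }\mathcal B_{4r}.\tag{9}$$
If $M\le\Lambda$, this holds because $\nabla u_i$ varies by $O(Mr)=O(\epsilon^2)$ on that ball. Otherwise $\gamma\ge1/\Lambda>20r$. Along a segment from $z_i$, the difference $u_i-u$ grows at rate at most $4$ as long as $i$ is eligible. So $i$ is eligible throughout $\mathcal B_{4r}$, and (8) applies.

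*Step 2: Each critic is almost affine at scale $\rho$.* Fix $i\in\mathcal I$. Temporarily move the origin to $z_i$ and subtract a constant, so that $u_i(0)=u(0)=0$.

Follow the vector fields $\pm\nabla u_i/|\nabla u_i|$ from the origin for length $r$, and call the endpoints $y_\pm$. By (9), $\pm u_i(y_\pm)\ge(1-\epsilon_1)r$, and therefore $|y_+-y_-|\ge2r(1-O(\epsilon))$. Since $|y_\pm|\le r$, the parallelogram law gives $|y_++y_-|=O(\sqrt\epsilon\,r)$. Put $v_i=-y_-/|y_-|$. For $|y|\le2\rho$,
$$u_i(y_+)-(1+\epsilon_1)|y-y_+|\le u_i(y)\le u_i(y_-)+(1+\epsilon_1)|y-y_-|.$$
Expanding the two distances gives
$$u_i(y)=v_i\cdot y+O(\epsilon r+\sqrt\epsilon\,\rho+\rho^2/r)=v_i\cdot y+o(\rho).$$

In the original coordinates, $u_i(0)\ge0$, so $u_i(y)\ge v_i\cdot y-o(\rho)$ on $\mathcal B_\rho$. The choice of $x_\epsilon$ gives $u(y)\le\bar a\cdot y+o(\rho)$ on the same ball. Pass to a subsequence with $v_i\to\bar v_i$ for all $i\in\mathcal I$. Then $\min_{i\in\mathcal I}\bar v_i\cdot y\le\bar a\cdot y$ for all $y$. By separation,
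$$\bar a\in\operatorname{conv}\{\bar v_i:i\in\mathcal I\}.\tag{10}$$

*Step 3: Descent curves turn slowly.* Fix $i\in\mathcal I$ and a small $s_0>0$ independent of $\epsilon$. Center the coordinates at $z_i$ again.

We build a piecewise smooth unit-speed curve $\sigma$ on $[0,s_0]$. On $[0,r]$ it is the curve from $0$ to $y_-$ used above. Afterwards, we repeatedly choose an active critic and follow its direction of steepest descent for a short step. The steps have a common length, so short that every gradient changes by at most $\epsilon^2$ during a step. Since $u$ lies below every critic, (8) and (9) give
$$u(\sigma(s))\le-(1-\eta(s))s.\tag{11}$$
The Lipschitz bound on $u$ then gives $|\sigma(s)|\ge(1-2\eta(s))s$.

Put $w=s-|\sigma(s)|$ and $\lambda=2\sqrt{\eta(s)}$, so that $0\le w\le\lambda^2s/2$. The direction $\sigma/|\sigma|$ moves with speed
$$\frac{\sqrt{1-(1-w')^2}}{|\sigma|}\le\frac{\sqrt{2w'}}{|\sigma|}\le\frac{1}{1-2\eta(s_0)}\Big(\frac{\lambda}{2s}+\frac{w'}{\lambda s}\Big).$$
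The weight $1/(\lambda s)$ is decreasing. Integrating by parts, inserting the bound on $w$, and integrating by parts again yields
$$\int_r^{s_0}\frac{w'}{\lambda s}\,ds\le\frac{\lambda(r)}2+\int_r^{s_0}\frac{(\lambda^2s/2)'}{\lambda s}\,ds\le\lambda(s_0)+\int_r^{s_0}\frac{\lambda}{2s}\,ds.$$
Since $\lambda\le2\sqrt{\epsilon_1}+2\sqrt{Cs}$, the angle between $v_i$ and $-\sigma(s_0)$ is at most
$$\frac{2\sqrt{\epsilon_1}\log(s_0/r)+4\sqrt{Cs_0}+\lambda(s_0)}{1-2\eta(s_0)}.$$
As $\epsilon\to0$, this tends to $\ell\sqrt{2/\omega_0}+O(\sqrt{s_0})$.

Let $y^*$ be a limit point of $\sigma(s_0)$. Then $|y^*|\le s_0$, and (11) gives $u^*(y^*)\le-(1-Cs_0)s_0$. Since $D$ consists of unit vectors, (7) shows that the distance from $-y^*/|y^*|$ to $D$ tends to zero with $s_0$. The vector $\bar v_i$ does not depend on $s_0$, so $\operatorname{dist}(\bar v_i,D)\le\ell\sqrt{2/\omega_0}$. Together with (10) and $|\mathcal I|\le m$, this proves (6). ∎

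*Remark 2.* Theorem 1 does not depend on how the critics are parametrized or trained, and it applies even when the drift is known. The curvature bound holds for $\gamma=0$, and the gap bound holds however large $M$ is. The proof uses both inequalities in $|\delta|\le\epsilon$. The theorem therefore limits the uniform approximate solution of the Hamilton–Jacobi–Bellman equation, rather than every nearly optimal controller.

## V. Polynomial Bounds with $n+1$ Critics

We first construct an accurate bank with many critics and then reduce their number. The tools are stated for a general scale $N$, so that they can be reused in Section VI.

### A. Good Families

All objects now depend on a small $\epsilon$. Fix a scale $N(\epsilon)\ge1/\epsilon$. Borrowing a term from [16], we call a quantity *moderate* if it is bounded by $N^C$ for some $C$ independent of $\epsilon$. A positive quantity is *appreciable* if its reciprocal is moderate. A function is moderate if its supremum and that of each partial derivative are moderate, where $C$ may depend on the order of the derivative.

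A family of banks is *good on $K$* if:

- it is $O(\epsilon)$-accurate on $K$ with an appreciable gap;
- its critics are uniformly moderate on $K$;
- the number of its critics is moderate.

Let $\mathsf P(m)$ be the statement that every compact $K\subset\Omega\setminus\{x_d\}$ carries a good family with $m$ critics. Repeating a critic shows that $\mathsf P(m)$ implies $\mathsf P(m+1)$. Each construction below may start on a compact neighborhood of the set where its output is needed. There are boundedly many steps, so we do not rename these sets.

The next lemma is an elementary form of quantitative transversality (cf. [17]).

**Lemma 2.** *A good family can be perturbed to a good family with the same number of critics so that, for some appreciable $\tau$, the following hold at every point of $K$.*

*(a) No $n+2$ critics take values within $\tau$ of one another.*

*(b) If there are at least three critics and $y=(V_1-V_3,V_2-V_3)$ satisfies $|y|\le\tau$, then both singular values of the Jacobian $\nabla y$ are at least $\tau$.*

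*Proof.* Add to each critic an affine function whose coefficients are independent and uniform on $[-\kappa,\kappa]$. If $\kappa$ is a small constant multiple of $\min\{\gamma,\epsilon\}$, the family remains good with gap $\gamma/2$.

Let $L\ge1$ be a moderate bound for the first two derivatives of the critics. Cover $K$ by $O(\tau^{-n})$ balls of radius $\tau$. If (a) or (b) fails in a ball, then it fails at the center with $\tau$ replaced by $O(L\tau)$.

At a fixed center, the joint density of the values and gradients of any $n+2$ or fewer critics has a moderate bound. Failure of (a) confines $n+1$ differences to intervals of length $O(L\tau)$, for one of moderately many choices of critics. Failure of (b) confines $y$ to a set of area $O((L\tau)^2)$. It also places one row of $\nabla y$ within $O(L\tau)$ of the line spanned by the other, which confines $\nabla y$ to a set of volume $O(L^{n+1}(L\tau)^{n-1})$.

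In both cases, the probability of failure at a given center is at most a moderate multiple of $\tau^{n+1}$. The total probability of failure is thus at most a moderate multiple of $\tau$. It is less than one for a suitable appreciable $\tau$. ∎

### B. Removing One Critic

The following lemma distributes one critic among the others.

**Lemma 3.** *Consider a good family on $K$ with $m\ge2$ critics. Suppose there are an appreciable $\tau$ and a constant $C_0>0$ with the following property: at every point where $V_j\le V+\tau$ for all $j$, some $i<m$ satisfies $|a_i-a_m|^2\le C_0\epsilon$. Then there is a good family on $K$ with $m-1$ critics.*

*Proof.* For $i<m$, put $\zeta_i=1-\chi\big(|a_i-a_m|^2/(2C_0\epsilon)\big)$. Decrease $\tau$, keeping it appreciable, so that $\tau\le\min\{\gamma/3,\epsilon\}$ and $\tau|\nabla\zeta_i|\le\epsilon$. With $\psi(t)=t(1-\chi(t))$, define the moderate functions
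$$U_i=V_m+\tau\,\psi\Big(\frac{V_i-V_m}{\tau}\Big),\qquad W_i=U_i-\tau\zeta_i.$$
The new critics are the $W_i$. Let $W=\min_{i<m}W_i$.

Each $U_i$ lies between $V_i$ and $V_m$, so $W\ge V-\tau$. We also have $W\le V$, because one of three cases occurs at every point.

- Some $i<m$ is active. Then $U_i=V_i=V$.
- Critic $m$ is active and some $V_i\ge V_m+\tau$. Then $U_i=V_m=V$.
- Critic $m$ is active and all $V_i<V_m+\tau$. Then some $\zeta_i=1$ by hypothesis, and $W_i\le V_m=V$.

It remains to bound the Bellman error, for which we take the gap $\epsilon^2\tau$. Suppose that $W_i\le W+\epsilon^2\tau$ at a point. Then $U_i\le V+2\tau$ there. Since $|\nabla W_i-\nabla U_i|\le\epsilon$, it suffices to treat $U_i$. Put $t=(V_i-V_m)/\tau$.

If $t\notin(\frac12,1)$, then $U_i$ has the value and gradient of $V_i$ or of $V_m$, and that critic is eligible. If $t\in(\frac12,1)$, then $V_m\le V+2\tau$ and $V_i\le V+3\tau$, so both are eligible. The normalized gradient $a$ of $U_i$ then satisfies
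$$|a|^2=(1-\psi')|a_m|^2+\psi'|a_i|^2-\psi'(1-\psi')|a_i-a_m|^2.$$
The first two terms add up to $1+O(\epsilon)$. If $\zeta_i>0$, the last term is $O(\epsilon)$ because $|a_i-a_m|^2\le2C_0\epsilon$. If $\zeta_i=0$, then $\tau\psi(t)=W_i-V_m\le\epsilon^2\tau$. Since $\psi\ge0$ on $[0,\infty)$, (1) gives $\psi'(t)=O(\epsilon)$, and the last term is again $O(\epsilon)$. ∎

### C. The Construction

**Theorem 2.** *Let Assumption 1 hold and let $K\subset\Omega\setminus\{x_d\}$ be compact. There is a constant $C$ such that, for all small $\epsilon$, some bank of $n+1$ critics is $\epsilon$-accurate on $K$ with $M\le\epsilon^{-C}$ and $\gamma\ge\epsilon^C$.*

*Proof.* Take $N=1/\epsilon$. It suffices to prove $\mathsf P(n+1)$, since $\epsilon$ can then be rescaled by a constant.

*Step 1: Moderately many critics.* Choose an $\epsilon^2$-net $z_1,\dots,z_J$ of a compact neighborhood of $K$, with $n+2\le J=O(\epsilon^{-2n})$. Choose $p_j\in D^*V^*(z_j)$. By (2) and compactness, there is a constant $C_1$ such that
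$$\phi_j(x):=V^*(z_j)+p_j\cdot(x-z_j)+C_1|x-z_j|^2\ \ge\ V^*(x)+|x-z_j|^2$$
on that neighborhood. Using the nearest net point shows that $\min_j\phi_j\le V^*+O(\epsilon^2)$. Hence, with gap $\epsilon^2$, critic $j$ can be eligible at $x$ only if $|x-z_j|=O(\epsilon)$. Since $\delta(z_j,p_j)=0$, the $\phi_j$ form a good family. Perturb it by Lemma 2, and let $V$ be its envelope.

*Step 2: Boundedly many critics.* Put $\tau_1=\tau/(n+1)$. For each $\Sigma\subset\{1,\dots,J\}$ with $1\le|\Sigma|\le n+1$, let
$$\zeta_\Sigma=\prod_{i\in\Sigma,\ j\notin\Sigma}\chi\Big(\frac{\phi_j-\phi_i}{\tau_1}\Big).$$
This function is moderate, because it has moderately many factors and each lies in $[0,1]$. On its support, $\Sigma$ indexes the $|\Sigma|$ strictly smallest values. So distinct sets of the same size have disjoint supports.

Let $\Sigma(l)$ be the $l$th element of $\Sigma$, and let $T$ be a constant with $T\ge\phi_j+1$ for all $j$. For $1\le l\le k\le n+1$, define
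$$V_{k,l}=T+\sum_{|\Sigma|=k}\zeta_\Sigma\,(\phi_{\Sigma(l)}-T)\ \ge\ V.$$
At any point, sort the values $\phi_j$. By Lemma 2(a), the $k$th and $(k+1)$st values differ by at least $\tau_1$ for some $k\le n+1$. The set $\Sigma$ indexing the $k$ smallest values then has $\zeta_\Sigma=1$. Therefore $\min_{k,l}V_{k,l}=V$.

Suppose that $V_{k,l}(x)\le V(x)+\gamma'$ with $\gamma'<1$. Then $\zeta_\Sigma(x)>0$ for exactly one $\Sigma$ of size $k$. Near $x$ we have $V_{k,l}=\phi_{\Sigma(l)}+w$, where
$$w=(1-\zeta_\Sigma)(T-\phi_{\Sigma(l)})$$
is nonnegative and moderate on the whole neighborhood of $K$. Moreover, $w(x)\le\gamma'$ and $\phi_{\Sigma(l)}(x)\le V(x)+\gamma'$. For a sufficiently small appreciable $\gamma'$, the critic $\phi_{\Sigma(l)}$ is eligible at $x$, and (1) gives $|\nabla w(x)|\le\epsilon$. This proves $\mathsf P\big((n+1)(n+2)/2\big)$.

*Step 3: Reduction to $n+1$.* Let $m\ge n+2$. After Lemma 2 is applied, there is no point at which all $m$ critics lie within $\tau$ of the envelope. The hypothesis of Lemma 3 then holds vacuously, so $\mathsf P(m)$ implies $\mathsf P(m-1)$. ∎

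## VI. A Matching Upper Bound with Fewer Critics

When $m\le n+1$, a small perturbation need not remove the points where all critics tie. Instead, we turn one gradient near such points until it almost coincides with another, and then apply Lemma 3. In this section $N=\exp(\epsilon^{-1/2})$.

### A. A Planar Spiral

Write $e(\alpha)=(\cos\alpha,\sin\alpha)$ and $e^\perp(\alpha)=(-\sin\alpha,\cos\alpha)$. The following lemma turns a gradient at the rate that Theorem 1 allows, up to a constant factor. The angle is taken to be constant on nested ellipses of aspect ratio $\sqrt\epsilon$ whose axes turn with it.

**Lemma 4.** *There are an appreciable $r_*$ and a moderate smooth function $\alpha(\xi,\theta)\in[0,\theta]$ on $\mathbb R^2\times[0,2\pi]$ such that $\alpha=0$ for $|\xi|\ge1$ and $\alpha=\theta$ for $|\xi|\le r_*$. Moreover, $S(\xi,\theta)=\xi\cdot e(\alpha(\xi,\theta))$ satisfies*
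$$\nabla_\xi S=(1+O(\epsilon))\,e(\alpha)+O(\sqrt\epsilon)\,e^\perp(\alpha).\tag{12}$$
*In particular, $|\nabla_\xi S|^2=1+O(\epsilon)$.*

*Proof.* Let $\kappa=\sqrt\epsilon/(2\pi\max|\chi'|)$ and $g(t)=\theta\chi(\kappa t)$, so that $|g'|\le\sqrt\epsilon$. For $\xi\ne0$, put
$$u=\xi\cdot e(g(t)),\qquad v=\xi\cdot e^\perp(g(t)),\qquad P=u^2+v^2/\epsilon,\qquad\Phi=t+\tfrac12\log P.$$
Since $|uv|\le\sqrt\epsilon\,P/2$, we have
$$\partial_t\Phi=1+g'\,\frac{uv}{P}\Big(1-\frac1\epsilon\Big)\in\big[\tfrac12,\tfrac32\big].$$
So $\Phi=0$ has a unique solution $t(\xi,\theta)$, and this solution is smooth. Set $\alpha=g(t(\xi,\theta))$.

If $|\xi|\ge1$, then $P\ge1$, so $t\le0$ and $\alpha=0$. If $|\xi|\le r_*:=\sqrt\epsilon\exp(-1/\kappa)$, then $t\ge1/\kappa$ and $\alpha=\theta$. In particular, $\alpha$ extends smoothly to $\xi=0$. On the remaining annulus $1/P$ is moderate, and implicit differentiation shows that $\alpha$ is moderate. Finally,
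$$\nabla_\xi S=e+vg'\,\nabla_\xi t=e-\frac{g'}{\partial_t\Phi}\Big(\frac{uv}{P}\,e+\frac{v^2}{\epsilon P}\,e^\perp\Big).$$
The two correction coefficients have absolute values at most $\epsilon$ and $2\sqrt\epsilon$, respectively. ∎

### B. Merging Two Gradients

The following proposition inserts the spiral around the codimension-two set where three critics tie. The direction of turning is chosen so that ties remain only where two gradients are close.

**Proposition 1.** *For $N=\exp(\epsilon^{-1/2})$ and $m\ge3$, $\mathsf P(m)$ implies $\mathsf P(m-1)$.*

*Proof.* Take a good family that satisfies Lemma 2(b), with $\tau\le\gamma/2$ and $y=(V_1-V_3,V_2-V_3)$. Let $\beta$ be a constant multiple of $\sqrt\epsilon$ such that $\big||a_i|^2-|a_j|^2\big|\le\beta^2$ whenever $i$ and $j$ are both eligible. We will modify $V_1$ inside the open set
$$\mathcal U=\{|y|<\tau,\ \ V_3<V+\gamma/2,\ \ |a_2-a_3|>4\beta\}.$$
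On $\mathcal U$ the first three critics are eligible. The vectors $a_j-a_3=A^{-1}\nabla y_j$, $j=1,2$, have an appreciable Gram determinant there.

*Step 1: An arc from $a_1$ to a point near $a_3$.* Fix $x\in\mathcal U$. Let $\Pi$ be the affine plane through $a_1,a_2,a_3$, and let $\ell$ be the line through $a_2,a_3$. Measure signed length along $\ell$ from its point $f$ nearest the origin, so that $a_2,a_3$ have coordinates $s_2<s_3$.

From $|s_3^2-s_2^2|\le\beta^2$ and $s_3-s_2>4\beta$ we obtain $s_3\ge15\beta/8$. The number $|a_1|^2-|f|^2$ is within $\beta^2$ of $s_3^2$. So it equals $s_*^2$ for some $s_*\ge\beta$ with $|s_*-s_3|\le\beta$. Consequently, $\ell$ cuts the circle $\Pi\cap\{|a|=|a_1|\}$ at the two points $a_\pm$ with coordinates $\pm s_*$, and
$$|a_+-a_3|\le\beta.\tag{13}$$

Let $z$ and $\varrho$ be the center and radius of this circle, so that $\beta\le\varrho\le2$. Since $a_1\notin\ell$, there is a unique arc from $a_1$ to $a_+$ that avoids $a_-$. Write it as
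$$b(\alpha)=z+\varrho(\cos\alpha\;e_1+\sin\alpha\;e_2),\qquad0\le\alpha\le\Theta<2\pi,$$
where $e_1,e_2$ are orthonormal and orthogonal to $z$. The points $a_-,a_1,a_+$ stay distinct, so the orientation of the arc varies continuously with $x$. All the denominators and radicands involved are appreciable. Thus $z,\varrho,e_1,e_2,\Theta$ are smooth and moderate on $\mathcal U$.

*Step 2: Inserting the spiral.* Let $E$ be the $2\times2$ matrix with entries $E_{jk}=(a_j-a_3)\cdot e_k$, and put $\xi=E^{-1}y$. The matrix $E$ is bounded and has a moderate inverse. Differentiating gives
$$A^{-1}\nabla\xi_k=e_k+O(L|\xi|).\tag{14}$$
Here and below, $L\ge1$ is a moderate bound that does not depend on the parameters $r$ and $\tau'$ chosen later. Define the cutoff
$$\zeta=\chi\Big(\frac{|a_2-a_3|^2}{64\beta^2}\Big)\prod_{j=1}^m\Big[1-\chi\Big(\frac{4(V_3-V_j)}{\gamma}\Big)\Big].$$
For a small appreciable $r$, set
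$$\tilde V_1=V_1+\varrho\,\big[\,rS(\xi/r,\zeta\Theta)-\xi_1\big]\quad\text{on }\mathcal U.$$
The correction has absolute value at most $4r$, and it vanishes where $|\xi|\ge r$ or $\zeta=0$. For $r$ small compared with $\tau$, it is therefore supported in the closed set
$$\{|y|\le\tau/2,\ \ V_3\le V+\gamma/4,\ \ |a_2-a_3|^2\ge32\beta^2\}\subset\mathcal U.$$
Extending the correction by zero makes $\tilde V_1$ smooth and moderate.

By (14), the normalized gradient of $\tilde V_1$ on $\mathcal U$ is
$$\tilde a_1=z+\varrho\,(\partial_1S\;e_1+\partial_2S\;e_2)+O(Lr),$$
since the terms containing $\nabla\varrho$ or $\nabla(\zeta\Theta)$ carry a factor $r$. Fix $r$ so that also $Lr\le\epsilon$ and $r\le\tau/32$. Because $|z|^2+\varrho^2=|a_1|^2$, (12) gives
$$|\tilde a_1|^2=1+O(\epsilon),\qquad\tilde a_1=b(\alpha)+O(\sqrt\epsilon),\tag{15}$$
where $\alpha=\alpha(\xi/r,\zeta\Theta)\in[0,\Theta]$. Hence $(\tilde V_1,V_2,\dots,V_m)$ is a good family with gap $\gamma/2$. We also record the identity
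$$\tilde V_1-V_3=(b(\alpha)-a_3)\cdot(\xi_1e_1+\xi_2e_2)\quad\text{on }\mathcal U.\tag{16}$$

*Step 3: The remaining ties.* We verify the hypothesis of Lemma 3, with critic $3$ as the one to be removed. Let $\tau'\le r$ be appreciable and sufficiently small. Consider a point at which all the new critics lie within $\tau'$ of their envelope. If $|a_2-a_3|\le8\beta$, the hypothesis holds there.

Suppose instead that $|a_2-a_3|>8\beta$. We have
$$|y_2|\le\tau',\qquad|\tilde V_1-V_3|\le\tau',\qquad|y_1|\le5r,\qquad V_3\le V+5r.$$
So the point lies in $\mathcal U$, and $\zeta=1$ there. By (13) and (15), it suffices to prove that $|b(\alpha)-a_+|=O(\sqrt\epsilon)$.

If $|\xi|\le rr_*$, then $\alpha=\Theta$ and $b(\alpha)=a_+$. Otherwise $|y|\ge rr_*/L$, and so $|y_1|\ge rr_*/(2L)$ for small $\tau'$. Write
$$b(\alpha)-a_3=\lambda_1(a_1-a_3)+\lambda_2(a_2-a_3),\qquad|\lambda_2|\le L.$$
By (16), $\tilde V_1-V_3=\lambda_1y_1+\lambda_2y_2$. Therefore
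$$|\lambda_1|\le\frac{2L(1+L)\tau'}{rr_*}\le\epsilon$$
for a suitable appreciable $\tau'$.

In the plane $\Pi$, measure height from $\ell$ toward $a_1$. The height of $b(\alpha)$ is $\lambda_1$ times that of $a_1$. It is thus $O(\epsilon)$ and smaller than the height of $a_1$. Along the arc from $a_-$ through $a_1$ to $a_+$, the height first increases and then decreases. Since $b(\alpha)$ comes after $a_1$, it lies on the descending part.

Two points on the same half circle from top to bottom have squared distance at most $2\varrho$ times their difference in height. Indeed, if $\vartheta_1,\vartheta_2\in[0,\pi]$ are their angles from the top, that difference is
$$2\varrho\sin\tfrac{\vartheta_1+\vartheta_2}{2}\,\sin\tfrac{|\vartheta_1-\vartheta_2|}{2}\ \ge\ 2\varrho\sin^2\tfrac{\vartheta_1-\vartheta_2}{2}.$$
Hence $|b(\alpha)-a_+|^2=O(\epsilon)$. Lemma 3 now yields a good family with $m-1$ critics. ∎

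**Theorem 3.** *Let Assumption 1 hold and let $K\subset\Omega\setminus\{x_d\}$ be compact. There is a constant $C$ such that, for every $m\ge2$ and all small $\epsilon$, some bank of $m$ critics is $\epsilon$-accurate on $K$ with $M\le\exp(C/\sqrt\epsilon)$ and $\gamma\ge\exp(-C/\sqrt\epsilon)$.*

*Proof.* The families constructed for Theorem 2 remain good for the larger scale $N=\exp(\epsilon^{-1/2})$. Applying Proposition 1 a total of $n-1$ times gives $\mathsf P(2)$. Repeat a critic as often as needed and rescale $\epsilon$ by a constant. ∎

## VII. Examples

We now show that $\nu=n+1$ occurs for the cost used in [2]. Take $F=0$, $G=R=I$, $x_d=0$, $Q=|x|^2$, and $B$ as in (4). We have $q+|\dot x|^2\ge2\sqrt q\,|\dot x|$, with equality at speed $\sqrt q$. So $V^*$ is the distance to the origin in $\Omega$ for the length element $2\sqrt q\,|dx|$, and reachable gradients have norm $2\sqrt q$.

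**Proposition 2 (Two circular obstacles).** *Let $n=2$, and let the forbidden regions be the unit discs centered at $c_\pm=(3,\pm(1+\eta))$, with $h_\pm=1-|x-c_\pm|$. For all small $\eta>0$, some state $x_0\ne0$ has $\nu(x_0)=3$.*

*Proof.* Wherever the distance $\Delta$ to the discs is at most $1$, we have $\sqrt q\ge1/\Delta-C$, uniformly in small $\eta$. Also $\sqrt q\ge|x|$. Hence the sublevel sets of $V^*$ are compact in $\Omega$, and shortest curves exist. Any curve from the vertical segment between the discs to the origin has length at least $2\log(1/\eta)-2C$. In contrast, a detour from $(6,0)$ around the discs has bounded length.

For $t\in[0,6]$, close each shortest curve from $(t,0)$ to the origin by a segment of the horizontal axis. Call the class of this loop in $\pi_1(\Omega,0)$ its *label*. Let $T_0$ be the set of $t$ for which some shortest curve has a trivial label, and $T_1$ the set for which some shortest curve has a nontrivial label. These sets cover $[0,6]$, and they are closed by the Arzelà–Ascoli theorem.

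Clearly $0\in T_0\setminus T_1$. For small $\eta$, a shortest curve from $(6,0)$ does not pass between the discs. Its loop crosses the segment $[c_-,c_+]$ exactly once, so it has different winding numbers about $c_+$ and $c_-$. Thus $6\in T_1$. By connectedness, some $t>0$ lies in $T_0\cap T_1$. Put $x_0=(t,0)$.

Reflection in the axis preserves the problem and swaps two free generators of $\pi_1(\Omega,0)$. It therefore fixes no nontrivial reduced word. So the shortest curves from $x_0$ have at least three distinct labels.

Let $\mathcal E$ be the set of their initial directions. We show that $\mathcal E$ is finite. The function $q$ is analytic and has a nondegenerate minimum, of value zero, at the origin. By Lukes's theorem [18], $|\nabla W|^2=4q$ then has a positive definite analytic solution near the origin. This solution equals $V^*$ on its small sublevel sets, because $W$ changes along a curve by at most the length of the curve, with equality along its gradient lines.

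Fix a small $v_0>0$. Let $\Gamma_v$ be the unit-speed geodesic from $x_0$ with direction $v$. Then $v\in\mathcal E$ if and only if
$$V^*\big(\Gamma_v(V^*(x_0)-v_0)\big)=v_0.$$
Near each of its solutions, this equation is analytic in $v$. The compact set $\mathcal E$ is therefore finite or the whole circle. The label is locally constant on $\mathcal E$, so $\mathcal E$ is finite and has at least three elements.

The reachable gradients of a Riemannian distance function point opposite to the initial directions of the shortest curves. Hence $D(x_0)=-\mathcal E$. The convex hull of this set has interior points, so finitely many chords cannot cover it. Thus $\nu(x_0)=3$. ∎

**Proposition 3 (A room with $n+1$ exits).** *For every $n\ge2$, there is a forbidden region with smooth boundary and smooth $h_o$ such that some state has $\nu=n+1$.*

*Proof.* Let $d$ be the distance for the length element $2|x|\,|dx|$. Take a small closed geodesically convex ball about a point $x_*\ne0$. Choose points $z_0,\dots,z_n$ on its boundary whose geodesic directions from $x_*$ are the vertices of a regular simplex. Join each $z_i$ to the origin by a simple arc outside the ball, so that the arcs meet only at the origin. Lengthen the arcs as needed to give them a common length $\ell$. Let $\Gamma$ be the union of the ball and the arcs.

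Choose bounded connected smooth neighborhoods $\Omega_k=\{h_k<0\}$ that shrink to $\Gamma$. Multiplying each $h_k$ by a large constant, we can make the barrier $B_k$ and its first two derivatives tend to zero uniformly on $\Gamma$. Near $x_*$, the value functions $V_k^*$ are uniformly Lipschitz and semiconcave (see the Appendix). They converge there to
$$V_\infty=\ell+\min_id(\cdot,z_i).$$
Indeed, curves in $\Gamma$ give the upper bound. The lower bound holds because a subsequence of nearly shortest curves converges to a curve in $\Gamma$, and $d$-length is lower semicontinuous.

The gradients of $d(\cdot,z_i)$ at $x_*$ have norm $2|x_*|$ and form a regular simplex centered at zero. So $V_\infty$ has a strict local maximum at $x_*$, and $V_k^*$ has local maxima at points $x_k\to x_*$. In particular, $0\in\operatorname{conv}D^*V_k^*(x_k)$.

By (2), any limit of reachable gradients at $x_k$ is a supergradient of $V_\infty$ at $x_*$, so it lies in the simplex. It also has norm $2|x_*|$, so it is a vertex. Zero is not a convex combination of $n$ vertices. Therefore $\nu(x_k)=n+1$ in the $k$th problem for all large $k$. ∎

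Combining these propositions with Theorems 1–3 gives the table in the Introduction.

**Corollary 1.** *In the problems of Propositions 2 and 3, let $K$ contain a state with $\nu=n+1$ in its interior. For small $\epsilon$, no single critic is $\epsilon$-accurate on $K$. For $2\le m\le n$, the infima of $M$ and of $1/\gamma$ over $\epsilon$-accurate banks of $m$ critics are both $\exp(\Theta(\epsilon^{-1/2}))$. For $m\ge n+1$, both are bounded by a power of $1/\epsilon$.*

## VIII. Conclusion and Future Work

We determined how the conditioning of a uniformly accurate bank depends, in the worst case, on the number of its critics for smooth, fully actuated reach-avoid problems. With $n+1$ critics for each step of an scLTL task, polynomial curvature and inverse hysteresis always suffice. With one critic fewer, both can be forced to grow like $\exp(\Theta(\epsilon^{-1/2}))$, and this order is attained with as few as two.

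We have not matched the constants in the exponents of Theorems 1 and 3, or optimized the polynomial degree in Theorem 2. Our constructions use $V^*$, so they establish what a bank can represent and do not provide a learning algorithm. The critics considered here are fixed functions of the state, which leaves out local critics whose weights vary with time, such as those in [2], [4]. Natural next steps are to learn a bank of $n+1$ critics online and to treat underactuated systems, for which the zero set of the Bellman error is no longer an ellipsoid.

## Appendix

*Proof of Lemma 1.* Since $G$ is invertible, the running cost along a curve is
$$\mathcal L(x,\dot x)=q+(\dot x-F)^TG_R^{-1}(\dot x-F),$$
and $\delta(x,p)=\min_v[\mathcal L(x,v)+p\cdot v]$. Moving to $x_d$ in finite time and resting there shows that $V^*$ is locally bounded.

On a compact ball in $\Omega$, we have $\mathcal L\ge|\dot x|^2/C-C$. So there is a $t_0>0$ such that nearly optimal curves starting near the center stay well inside the ball on $[0,t_0]$, with $\int_0^{t_0}|\dot x|^2$ bounded. Perturb such a curve by $\pm(1-t/t_0)h$ on $[0,t_0]$. Taylor expansion of $\mathcal L$ gives
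$$V^*(x+h)-V^*(x)\le C|h|,\qquad V^*(x+h)+V^*(x-h)-2V^*(x)\le C|h|^2.$$
Thus $V^*$ is locally Lipschitz and semiconcave. The constants depend only on the ball, a bound for $V^*$ there, and $C^2$ bounds for $q$, $F$ and $G_R^{\pm1}$ there.

Suppose that $p=\nabla V^*(x)$ exists. Dynamic programming along straight segments gives $\delta(x,p)\ge0$. Conversely, take a curve from $x$ whose cost is within $t^2$ of optimal. Coercivity of $\mathcal L$ and the Lipschitz bound imply that it moves by $O(t)$ up to time $t$. Hence
$$\int_0^t\delta(x(s),p)\,ds\le\int_0^t(\mathcal L+p\cdot\dot x)\,ds\le o(t),$$
so $\delta(x,p)\le0$. The equality extends to reachable gradients by continuity. ∎

## References

[1] I. Papusha, J. Fu, U. Topcu, and R. M. Murray, "Automata theory meets approximate dynamic programming: Optimal control with temporal logic constraints," *Proc. IEEE CDC*, 2016.

[2] M. H. Cohen and C. Belta, "Model-based reinforcement learning for approximate optimal control with temporal logic specifications," *Proc. HSCC*, 2021.

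[3] A. Bisoffi and D. V. Dimarogonas, "A hybrid barrier certificate approach to satisfy linear temporal logic specifications," *Proc. ACC*, 2018.

[4] R. Kamalapurkar, J. A. Rosenfeld, and W. E. Dixon, "Efficient model-based reinforcement learning for approximate online optimal control," *Automatica*, vol. 74, 2016.

[5] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Adv. Appl. Math.*, vol. 11, 1990.

[6] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Further results on synergistic Lyapunov functions and hybrid feedback design through backstepping," *Proc. IEEE CDC*, 2011; arXiv:2009.03815.

[7] C. Prieur and E. Trélat, "Quasi-optimal robust stabilization of control systems," *SIAM J. Control Optim.*, vol. 45, 2006.

[8] F. Ancona and A. Bressan, "Nearly time optimal stabilizing patchy feedbacks," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 24, 2007.

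[9] W. M. McEneaney, *Max-Plus Methods for Nonlinear Control and Estimation*. Birkhäuser, 2006.

[10] S. Gaubert, W. McEneaney, and Z. Qu, "Curse of dimensionality reduction in max-plus based approximation methods: Theoretical estimates and improved pruning algorithms," *Proc. IEEE CDC*, 2011.

[11] K. Kunisch and D. Vásquez-Varas, "Structure preserving approximation of semiconcave functions," arXiv:2602.07770, 2026.

[12] R. Jimenez et al., "Low residuals, wrong value: Learning the viscosity solution of Hamilton–Jacobi–Isaacs equations with PINNs," arXiv:2610.27193, 2026.

[13] F. John, "Rotation and strain," *Comm. Pure Appl. Math.*, vol. 14, 1961.

[14] G. Glaeser, "Racine carrée d'une fonction différentiable," *Ann. Inst. Fourier*, vol. 13, 1963.

[15] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[16] J. F. Colombeau, *New Generalized Functions and Multiplication of Distributions*. North-Holland, 1984.

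[17] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, vol. 264, 1983.

[18] D. L. Lukes, "Optimal regulation of nonlinear dynamical systems," *SIAM J. Control*, vol. 7, 1969.
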